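# Finding the Worst-Case Size of the T-test for Comparing Treatment Regimes Under Correctly Specified Multiple Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. compare two individualized treatment regimes with a t-test on a multiply imputed test set, using Rubin's rules for the variance. We ask how far this test can be from its nominal level when the imputation model is correct. Suppose the variables entering the comparison are observed with conditional probability at least $q$. We determine exactly which combinations of sampling, within-imputation and between-imputation variance can occur. The true variance lies between $q/(2-q)$ and $2/(1+\sqrt q)$ times Rubin's variance, and both constants are sharp, even in a randomized trial with one binary covariate. This improves the factor 2 of Xie and Meng. With many imputations and $q=0.85$, the bound on the size of a 5% test falls from 16.6% to 5.5%. We also find the exact worst-case asymptotic size for each number of imputations and give a corrected test that is valid with as few as two.

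## 1 Introduction

An individualized treatment regime (ITR) assigns treatment according to a person's covariates. Its value is the mean outcome that would result if everyone followed it. Before adopting an ITR, one wants evidence that its value differs from that of a simpler rule or a competitor, and the covariates needed for this comparison are often incomplete.

Lu et al. [1] proposed a convenient procedure for this situation. The rules and the propensity score are fitted on a training set, a separately imputed test set supplies weighted value estimates, and Rubin's rules [2] turn these into a t-statistic. Rubin's variance is justified when the imputation and the analysis are congenial, meaning that they can be derived from one Bayesian model [3]. A weighted contrast between two learned rules will rarely be congenial with the imputation model. In a simulated trial with at most 15% missingness per covariate, Lu et al. report type I error rates as high as 9.7%. Could a correct imputation model do this? More generally, what is the largest size their test can have when the imputer has made no mistake?

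Earlier work on uncongeniality has taken three routes. The first is to calculate the bias of Rubin's variance for a given imputation model. Wang and Robins [4], Kim et al. [5] and Yang and Kim [6] give such formulas, and the bias can have either sign. The second is to replace the variance estimator. Robins and Wang [7] use the scores of the imputation model, an approach recently implemented and extended by Yu et al. [8], while Bartlett and Hughes [9] study bootstrapping the whole procedure. These methods require access to the imputer and do not bound the error of the usual test. The third route, which is closest to ours, is to seek a guarantee over all correct imputation models. Xie and Meng [10] showed that, with infinitely many imputations, it suffices to double Rubin's variance or to add the within- and between-imputation standard errors. Neither rule uses the probability of missingness, and doubling leaves open any size up to 16.6% for the uncorrected 5% test. We know of no earlier sharp bound in terms of that probability.

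We solve this worst-case problem. Specifically: 1) we characterize all attainable variance triples, allowing nonmonotone missingness at random; 2) we obtain the exact worst-case asymptotic size of the test for every number of imputations; 3) we give a valid combining rule that is pointwise shortest as the number of imputations grows; and 4) we show that when two learned rules approach each other, the between-imputation variance enters the true variance with a negative sign.

Section 2 states the results. Sections 3 and 4 use them to interpret the simulation and the data analysis of Lu et al., and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Methods

We first describe the test and our assumptions. Proposition 1 is the main result and describes the attainable variances. Propositions 2 and 3 give the limiting distribution and the size of the test. Proposition 4 corrects the test, and Proposition 5 treats rules that nearly agree.

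### 2.1 Value Function and Test Statistic

Let $Z=(X,A,Y)$ contain the covariates, a binary treatment and the outcome. The training and test sets are independent random samples of sizes $n$ and $m$. The rules $\hat d_1,\hat d_2$ are computed from the training set. The symbols $E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote expectation and the $L^2$ inner product and norm for a new individual, with the rules held fixed.

Let $\pi(a|x,\theta)$ be the propensity model, with true parameter $\theta_0$. Define

$$\omega_j(\theta)=\frac{1\{A=\hat d_j(X)\}}{\pi(A|X,\theta)},\qquad V_j=E[\omega_j(\theta_0)Y],\qquad \Delta=V_1-V_2,$$

$$\psi=\omega_1(\theta_0)(Y-V_1)-\omega_2(\theta_0)(Y-V_2),\qquad g=E[\psi\,\partial_\theta\log\pi(A|X,\theta_0)].$$

Each set is imputed $K\ge2$ times. The completed training sets give $K$ estimates of $\theta_0$, with mean $\bar\theta$, sample covariance $\hat\Sigma_B$ and average estimated covariance $\hat\Sigma_W$. If the propensity score is known, set $\bar\theta=\theta_0$ and $\hat\Sigma_B=\hat\Sigma_W=0$.

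Write $\mathbb P_m^k$ for the average over the $k$th completed test set, and let

$$\hat V_{j,k}=\frac{\mathbb P_m^k[\omega_j(\bar\theta)Y]}{\mathbb P_m^k[\omega_j(\bar\theta)]},\qquad \hat\Delta_k=\hat V_{1,k}-\hat V_{2,k},\qquad \bar\Delta=\frac1K\sum_k\hat\Delta_k .$$

Let $\hat\psi_k$ and $\hat g_k$ be the plug-in versions of $\psi$ and $g$ based on $\bar\theta$, $\hat V_{j,k}$ and $\mathbb P_m^k$. The within- and between-imputation terms of [1] can be collected as

$$\hat w^2=\frac1K\sum_k\Big\{\frac1m\mathbb P_m^k(\hat\psi_k-\mathbb P_m^k\hat\psi_k)^2+\hat g_k^T\hat\Sigma_W\hat g_k\Big\},$$

$$\hat b^2=\frac1{K-1}\sum_k(\hat\Delta_k-\bar\Delta)^2+\frac1K\sum_k\hat g_k^T\hat\Sigma_B\hat g_k .$$

We study

$$t_K=\frac{\bar\Delta-\Delta}{\sqrt{\hat w^2+(1+1/K)\hat b^2}}.$$

Let $z=\Phi^{-1}(1-\alpha/2)$. When $\Delta=0$, $P(|t_K|>z)$ is the type I error of the test of Lu et al. In general, it is the probability that their confidence interval misses $\Delta$.

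### 2.2 Missing Data and Multiple Imputation

Let $R$ be the set of observed coordinates of $Z$, and let $O=(R,Z_R)$. Fix a set $C$ of coordinates containing $A$, $Y$ and the covariates used by the rules or the propensity score. The imputer may also use the other coordinates.

**Assumption 1.** The data are missing at random: $P(R=r\mid Z)=\rho_r(Z_r)$ for every $r$. For some $q\in(0,1)$,

$$P(C\subseteq R\mid Z,\ R\setminus C)\ge q\quad\text{almost surely.}$$

One may always take $C$ to be all coordinates, in which case $q$ bounds the conditional probability of a complete record. A smaller $C$ can give a much larger $q$. Throughout,

$$p=1-q,\qquad \kappa=\left(\frac{1-\sqrt q}{1+\sqrt q}\right)^{1/2}.$$

**Assumption 2.** The imputer uses a finite-dimensional family $\{P_\eta\}$ of mutually absolutely continuous laws for $Z$. It contains the true law at an interior point $\eta_0$, where it is differentiable in quadratic mean with score $S$. With $S_O=E[S|O]$, the matrix $J=E[S_OS_O^T]$ is nonsingular.

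The two sets are imputed separately. Each imputation independently draws $\eta$ from the posterior and then draws each record from $P_\eta(\cdot|Z_R)$. For a set of size $N$, the total variation distance between the posterior of $\sqrt N(\eta-\eta_0)$ and $\mathcal N(H_N,J^{-1})$ tends to zero in probability, where $H_N=J^{-1}\sqrt N\,\mathbb P_NS_O$.

The last condition is the usual Bernstein–von Mises conclusion [11, Theorem 10.1]. Congeniality is not assumed.

Let $\varepsilon=E[1\{\hat d_1(X)\ne\hat d_2(X)\}]$. We say that the rules *merge* if $\varepsilon\to0$ in probability and $\varepsilon=O_P(\|\psi\|^2)$. The second requirement is automatic when $\mathrm{Var}(Y|A,X)$ is bounded away from zero. We say that the rules *stabilize* if $E[1\{\hat d_j(X)\ne d_j(X)\}]\to0$ in probability for fixed rules $d_1,d_2$ whose contrast $\psi$ is nonzero.

**Assumption 3.** The outcome is bounded, and $m\|\psi\|^2\to\infty$ in probability. The function $1/\pi$ and its first two derivatives in $\theta$ are uniformly bounded near $\theta_0$. If the propensity score is estimated, then in addition:

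- $m/n\to\gamma<\infty$, and the rules stabilize or merge.
- With complete data, $\hat\theta-\theta_0=\mathbb P_n\ell+o_P(n^{-1/2})$ for a mean-zero, square-integrable $\ell(Z_C)$, and $n$ times the covariance estimate is consistent for $E[\ell\ell^T]$.

In a randomized trial, therefore, the learned rules need not converge.

### 2.3 Variance for the Value Difference

In this subsection, $\psi$ may be any mean-zero, square-integrable function of $Z_C$. Put

$$u=E[\psi|O],\qquad c=E[(\psi-u)S],\qquad \varphi=u+c^TJ^{-1}S_O,$$

and define the *triple* of $\psi$ by

$$s=\|\varphi\|,\qquad w=\|\psi\|,\qquad b=\|\psi-\varphi\|.$$

Consider an estimator with complete-data influence function $\psi$. After scaling by sample size, $w^2$ and $b^2$ are its within- and between-imputation variances, and $s^2$ is the sampling variance of its average over infinitely many imputations (see [4, 7] and Lemma A below). With $K$ imputations, the true variance is $s^2+b^2/K$, while Rubin's formula targets $w^2+(1+1/K)b^2$.

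The triangle inequality gives $|s-w|\le b\le s+w$, which contains the bound $s\le w+b$ of Xie and Meng. Under Assumption 1, both inequalities improve by the same factor, and there is no other restriction.

**Proposition 1.** *Under Assumptions 1 and 2, every triple belongs to*

$$\mathcal T_q=\big\{(s,w,b)\in[0,\infty)^3:\ |s-w|\le\kappa b,\quad b\le\kappa(s+w)\big\}.\tag{1}$$

*Conversely, every point of $\mathcal T_q$ with $w>0$ is, up to scale, the triple of a comparison of two fixed rules with equal values, under Assumptions 1–3. The study can be taken to be a randomized trial with a binary outcome, one binary covariate missing completely at random, and a one-parameter logistic model for imputation.*

*In particular, for $w>0$,*

$$\frac q{2-q}\ \le\ \frac{s^2}{w^2+b^2}\ \le\ \frac2{1+\sqrt q},\tag{2}$$

*and both bounds are attained.*

Adding $b^2/K$ to the numerator and denominator moves the ratio toward one, so the bounds in (2) also hold for every finite $K$. For small $p$, they are approximately $1-2p$ and $1+p/4$. Rubin's variance can thus be too large by about eight times as much as it can be too small.

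### 2.4 Size of the T-test

Let $Q,Q_1,Q_2$ have the distribution $\chi^2_{K-1}/(K-1)$, and let $\xi$ be standard normal. Limits are taken as $m\to\infty$ with $K$ fixed.

**Proposition 2.** *Under Assumptions 1–3, every subsequence has a further subsequence along which*

$$\frac{\sqrt m}{\|\psi\|}\big(\bar\Delta-\Delta,\ \hat w,\ \hat b\big)\ \Rightarrow\ \Big(\sqrt{s^2+b^2/K}\;\xi,\ \ w,\ \ b\sqrt{\lambda Q_1+(1-\lambda)Q_2}\Big).$$

*Here $(s,w,b,\lambda)$ is a possibly random element of $\mathcal T_q\times[0,1]$ with $w\ge1$. This vector, $\xi$, $Q_1$ and $Q_2$ are mutually independent.*

The two chi-squared variables come from imputing the test and training sets.

**Proposition 3.** *The maximum of $\limsup P(|t_K|>z)$ over all settings satisfying Assumptions 1–3 is*

$$\alpha_K(q)=\max_{0\le x\le\sqrt{p/q}}E\left[2\Phi\left(-z\sqrt{\frac{1+(1+1/K)x^2Q}{(1+\kappa x)^2+x^2/K}}\right)\right].\tag{3}$$

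*It is attained in a randomized trial with $\Delta=0$. As $K\to\infty$,*

$$\alpha_K(q)\to\alpha_\infty(q)=2\Phi\left(-z\sqrt{\frac{1+\sqrt q}2}\right).\tag{4}$$

### 2.5 A Corrected T-test

Let $t$ be the $1-\alpha/2$ quantile of Student's distribution with $K-1$ degrees of freedom. We propose the interval $\bar\Delta\pm L$, where

$$L=\sqrt{(z\hat w+t\kappa\hat b)^2+t^2\hat b^2/K}.\tag{5}$$

Equality of the two values is rejected when $|\bar\Delta|>L$.

**Proposition 4.** *(a) Under Assumptions 1–3, $\limsup P(|\bar\Delta-\Delta|>L)\le\alpha$ for every $K\ge2$.*

*(b) Let $h\ge0$ be continuous and positively homogeneous of degree one. Suppose that, in every such setting, $\bar\Delta\pm h(\hat w,\hat b)$ has coverage at least $1-\alpha$ as $m\to\infty$ and then $K\to\infty$. Then $h(w,b)\ge z(w+\kappa b)$ at every attainable pair, that is, whenever $w>0$ and $0\le b\le w\sqrt{p/q}$.*

As $K\to\infty$, (5) becomes $z(\hat w+\kappa\hat b)$, so no such rule can be shorter at any attainable pair. A consistent estimate of $q$ may be substituted in (5). If $q$ is unknown, setting $\kappa=1$ gives a finite-$K$ version of the rule of Xie and Meng. The use of a separate quantile for each variance component, justified by concavity, follows Banerjee [12].

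### 2.6 Comparison Between Rules That Nearly Agree

Two methods such as Q-learning and D-learning may estimate the same optimal rule. Their disagreement then shrinks as the training set grows.

**Proposition 5.** *Under Assumptions 1–3, if the rules merge, every limit in Proposition 2 satisfies $s^2=w^2-b^2$. The true variance is then*

$$w^2-(1-1/K)b^2,$$

*and $\limsup P(|t_K|>z)\le\alpha$ for every $K\ge2$.*

The original test needs no enlargement for such comparisons, whichever correct imputation model is used.

## 3 Simulation Benchmarks

We report no new Monte Carlo experiments. Table 1 evaluates (2) and (4), which give benchmarks for existing ones.

**Table 1.** Sharp bounds with many imputations and $\alpha=0.05$.

| $q$ | $\kappa$ | True variance / Rubin's variance | Worst-case size |
|---|---|---|---|
| 0.95 | 0.113 | 0.905 to 1.013 | 0.051 |
| 0.85 | 0.202 | 0.739 to 1.041 | 0.055 |
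| 0.70 | 0.298 | 0.538 to 1.089 | 0.060 |
| 0.50 | 0.414 | 0.333 to 1.172 | 0.070 |
| 0.25 | 0.577 | 0.143 to 1.333 | 0.090 |
| $\to0$ | 1 | 0 to 2 | 0.166 |

The second scenario of Lu et al. is a randomized trial comparing $1\{X_1\le0\}$ with $1\{X_2\le0\}$. The covariates other than $X_1$ are missing with probability 0.10 or 0.15, depending on $X_1$. If they go missing independently given $X_1$, take $C=\{A,Y,X_1,X_2\}$. If they go missing together, take $C$ to be all coordinates. In both cases $q=0.85$, although in the first case most records are incomplete.

With ten imputations, (3) gives $\alpha_{10}(0.85)\approx0.055$. The reported error rates range from 0.061 to 0.097, compared with 0.041 to 0.069 for complete data. The Monte Carlo standard error at a true rate of 0.055 is about 0.007. The larger rates are compatible with the factor-2 bound, but they exceed what uncongeniality alone can produce asymptotically.

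This points to a failure of Assumption 2 or to finite-sample effects. The former is plausible because the imputer, missForest, fills in predictions rather than posterior draws. Ramosaj et al. [13] raise a similar concern for paired t-tests.

The correction itself costs little. At $q=0.85$ and $K=10$, interval (5) is at most 2.8% wider than the original interval. Doubling the variance makes it 41% wider.

## 4 Application

In the China Health and Nutrition Survey, Lu et al. compare a Q-learning rule for physical activity with high activity for everyone. They report a p-value of 0.156, corresponding to a statistic of absolute value 1.419. Could conservatism of Rubin's rules be hiding a significant difference?

For illustration, suppose Assumptions 1–3 hold, and ignore the Monte Carlo error in $\hat b$. Fewer than 15% of participants had missing covariates, so $q=0.85$ is reasonable if missingness is homogeneous. By (2), the correctly standardized statistic lies between 1.39 and 1.65 in absolute value. The p-value therefore lies between 0.099 and 0.164. The comparison remains nonsignificant at the 5% level whenever $q\ge0.69$. The factor-2 bound would show only that the p-value is at most 0.316, which does not answer the question.

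## 5 Discussion

Under a correct imputation model, the possible errors of Rubin's variance are described completely by two inequalities depending on $q$. Value comparisons in simple trials attain every possibility. Proposition 1 also covers other asymptotically linear analyses. Since $s^2$, $w^2$ and $b^2$ are quadratic forms in $\psi$, (2) holds as a matrix inequality when several regimes are compared together.

The number $q$ must bound a conditional probability, and the overall fraction of complete records cannot replace it. To see this, place the extremal trial inside a rare, always identifiable subgroup, outside which the rules agree and nothing is missing. The triple is only rescaled, while the overall missing fraction becomes arbitrarily small. Missingness among the people on whom the rules disagree therefore deserves particular attention.

Our results are asymptotic and assume bounded weights and a fixed, correct, finite-dimensional imputation model. They do not protect against bias from a misspecified imputer. With an estimated propensity score, we require the rules to stabilize or merge, because the rules and the propensity score share the training data. Finally, interval (5) is valid for every $K\ge2$, but we have proved optimality only as $K\to\infty$.

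## References

1. Lu M, Howard AG, Gordon-Larsen P, Meyer KA, Tien H-C, Du S, Wang H, Zhang B, Kosorok MR. Constructing a t-test for value function comparison of individualized treatment regimes in the presence of multiple imputation for missing data. arXiv:2312.15217, 2023.
2. Rubin DB. *Multiple Imputation for Nonresponse in Surveys*. Wiley, 1987.
3. Meng X-L. Multiple-imputation inferences with uncongenial sources of input. *Statistical Science* 9:538–558, 1994.
4. Wang N, Robins JM. Large-sample theory for parametric multiple imputation procedures. *Biometrika* 85:935–948, 1998.
5. Kim JK, Brick JM, Fuller WA, Kalton G. On the bias of the multiple-imputation variance estimator in survey sampling. *Journal of the Royal Statistical Society B* 68:509–521, 2006.
6. Yang S, Kim JK. A note on multiple imputation for method of moments estimation. *Biometrika* 103:244–251, 2016.
7. Robins JM, Wang N. Inference for imputation estimators. *Biometrika* 87:113–124, 2000.
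8. Yu S, D'Agostino McGowan L, Williamson BD. Robust variance estimation for multiple imputation using predictive mean matching or parametric imputation models. arXiv:2610.12215, 2026.
9. Bartlett JW, Hughes RA. Bootstrap inference for multiple imputation under uncongeniality and misspecification. *Statistical Methods in Medical Research* 29:3533–3546, 2020.
10. Xie X, Meng X-L. Dissecting multiple imputation from a multi-phase inference perspective: what happens when God's, imputer's and analyst's models are uncongenial? (with discussion). *Statistica Sinica* 27:1485–1594, 2017.
11. van der Vaart AW. *Asymptotic Statistics*. Cambridge University Press, 1998.
12. Banerjee S. On confidence interval for two-means problem based on separate estimates of variances and tabulated values of t-table. *Sankhyā A* 23:359–378, 1961.
13. Ramosaj B, Amro L, Pauly M. A cautionary tale on using imputation methods for inference in matched pairs design. arXiv:1806.06551, 2018.
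14. Robins JM, Rotnitzky A, Zhao LP. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89:846–866, 1994.

## Appendix A: Proofs

### Proof of Proposition 1

**Step 1: an observable substitute for $\psi-u$.** We use an inverse-probability-weighted residual, in the spirit of [14]. Let $e_r=\psi-E[\psi|Z_r]$. Missingness at random gives $\psi-u=e_r$ on $\{R=r\}$, and $e_r=0$ if $r\supseteq C$.

For $r'\supseteq C$, let $\mathcal R(r')=\{r\ne r':r\cup C=r'\}$. These sets partition the patterns that do not contain $C$. Assumption 1 says that

$$\sum_{r\in\mathcal R(r')}\rho_r\le\frac pq\,\rho_{r'}.\tag{6}$$

Set $v=0$ when $R\not\supseteq C$, and

$$v=\frac1{\rho_{r'}}\sum_{r\in\mathcal R(r')}\rho_re_r\qquad\text{on }\{R=r'\},\quad r'\supseteq C.$$

Every term on the right is a function of $Z_{r'}$, so $v$ is a function of $O$. By Cauchy–Schwarz and (6),

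$$\|v\|^2\le\frac pq\sum_rE[\rho_re_r^2]=\frac pq\|\psi-u\|^2 .$$

For every square-integrable $f(Z)$,

$$E[vf]=\sum_rE[\rho_re_rf]=E[(\psi-u)f].$$

Here (6) ensures that no term is lost where $\rho_{r'}=0$. Taking $f=\psi$ and $f=S$, and conditioning on $O$, gives

$$\langle u,v\rangle=\|\psi-u\|^2,\qquad E[vS_O]=c,\qquad q\|v\|^2\le p\langle u,v\rangle.\tag{7}$$

**Step 2: the main inequality.** Write $u=u_1+u_0$ and $v=v_1+v_0$, where the subscript 1 denotes orthogonal projection onto the span of the components of $S_O$. By (7), $\varphi=u+v_1$. Since $\psi-u$ is orthogonal to every function of $O$,

$$s^2=\|u_1+v_1\|^2+\|u_0\|^2,\qquad w^2=\|u\|^2+\langle u,v\rangle,\qquad b^2=\langle u,v\rangle+\|v_1\|^2.\tag{8}$$

Let $\beta_1=\langle v_1,u_1+v_1\rangle$ and $\beta_0=\langle v_0,u_0\rangle$. Expanding (8) gives

$$\beta_1+\beta_0=b^2,\qquad \beta_1-\beta_0=s^2-w^2.\tag{9}$$

By (7),

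$$\|v_1\|^2+q\|v_0\|^2=p\|v_1\|^2+q\|v\|^2\le pb^2 .$$

Applying Cauchy–Schwarz to $\langle v_1\pm\sqrt q\,v_0,\ \varphi\rangle$ now yields

$$|\beta_1\pm\sqrt q\,\beta_0|\le\sqrt p\,bs.\tag{10}$$

Substitute (9), and use $\sqrt p=(1+\sqrt q)\kappa=(1-\sqrt q)/\kappa$. The two inequalities in (10) are equivalent to

$$|x^2+s^2-w^2|\le2xs\qquad\text{for }x=b/\kappa\text{ and }x=\kappa b.$$

For nonnegative numbers, this inequality is equivalent to $|s-w|\le x\le s+w$. Because $\kappa b\le b/\kappa$, (10) is equivalent to $(s,w,b)\in\mathcal T_q$.

**Step 3: attaining a triple in the plane.** Take a point of $\mathcal T_q$ with $w>0$, scaled so that $w=2$. Then $s>0$, since otherwise $w\le\kappa b\le\kappa^2w$. Suppose first that $b>0$.

Define $\beta_1,\beta_0$ by (9). By (10), there are angles $a_1,a_2$ such that

$$\cos(a_1\mp a_2)=\frac{\beta_1\pm\sqrt q\,\beta_0}{\sqrt p\,bs}.$$

Define vectors in $\mathbb R^2$ by

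$$v=(v_1,v_0)=\sqrt p\,b\,(\cos a_1,\ q^{-1/2}\sin a_1),\qquad u=(u_1,u_0)=(s\cos a_2-v_1,\ s\sin a_2).$$

The addition formulas give $v_1(u_1+v_1)=\beta_1$ and $v_0u_0=\beta_0$. Hence these vectors satisfy (8). Also $v_1^2+qv_0^2=pb^2$, so $q\|v\|^2=p\langle u,v\rangle$. With $y=\langle u,v\rangle>0$, their Gram matrix is given by

$$\|u\|^2=4-y,\qquad\langle u,v\rangle=y,\qquad\|v\|^2=py/q.\tag{11}$$

Cauchy–Schwarz implies $y\le4p$. Choose $\mu\in[0,1)$ with $y=4p(1-\mu^2)$.

**Step 4: attaining it in a trial.** Let $X,A,Y$ be independent and take values $\pm1$, with means $\mu,0,0$. Let $A$ and $Y$ be always observed. Let $X$ be observed when $I=1$, where $I$ is an independent Bernoulli($q$) variable. The rules $d_1(X)=X$ and $d_2(X)=-X$ both have value zero, and $\psi=2AXY$. The functions $u$ and $v$ of Step 1 are

$$u^*=2AY\{\mu+I(X-\mu)\},\qquad v^*=2(p/q)\,AY\,I(X-\mu).$$

They have Gram matrix (11) and lie in the plane spanned by $AY$ and $AY\,I(X-\mu)$. Thus there is a linear isometry from $\mathbb R^2$ onto this plane taking $u$ to $u^*$ and $v$ to $v^*$. Write the image of $(1,0)$ as $AY\{\zeta_0+\zeta_1I(X-\mu)\}$.

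Let the imputer keep the law of $(X,A)$ fixed and use

$$P_\eta(Y=1|A,X)=\operatorname{expit}\big[2\eta A\{\zeta_0+\zeta_1(X-\mu)\}\big],$$

with a uniform prior on $[-1,1]$. This model is correct at $\eta_0=0$. Its score is $AY\{\zeta_0+\zeta_1(X-\mu)\}$, so $S_O$ is exactly the image of $(1,0)$, and $J=1$. The observed-data model is smooth and identifiable, with a finite sample space and a compact parameter set. The Bernstein–von Mises theorem therefore applies, and Assumptions 1–3 hold. By (8), the triple is $(s,w,b)$.

If $b=0$, then $s=w$. This triple is attained in any of these trials by the constant rules $d_1=1$ and $d_2=-1$, for which $\psi=2AY$ is always observed.

**Step 5: the variance ratio.** We have

$$s^2\le(w+\kappa b)^2\le(1+\kappa^2)(w^2+b^2),\qquad 1+\kappa^2=\frac2{1+\sqrt q}.$$

Equality holds at $(1+\kappa^2,1,\kappa)\in\mathcal T_q$.

For the lower bound, $w-s\le\kappa^2(s+w)$ gives $w\le s/\sqrt q$. It follows that $b\le\kappa(s+w)\le s\sqrt{p/q}$, and so $w^2+b^2\le s^2(2-q)/q$. Equality holds at $(\sqrt q,1,\sqrt p)\in\mathcal T_q$. ∎

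### A limit lemma

For fixed analyses, the following limit is standard [4]. We prove a version that allows the contrast to change with the sample size.

**Lemma A.** *Consider a set of size $N$ under Assumptions 1 and 2.*

*(a) The law of each completed data set is contiguous with respect to that of a complete random sample.*

*(b) Let $\psi_N$ be deterministic mean-zero functions whose triples converge to $(s,w,b)$. Suppose either that $\psi_N$ is a fixed element of $L^2$, or that $\|\psi_N\|=1$ and $\sup|\psi_N|=o(\sqrt N)$. Then*

$$(\sqrt N\,\mathbb P_N^k\psi_N)_{k\le K}\Rightarrow(s\xi_0+b\xi_k)_{k\le K},$$

*where $\xi_0,\dots,\xi_K$ are independent standard normal variables.*

*Proof.* At a cost of $o(1)$ in total variation, we may take the parameter draws to be $\eta_0+h_k/\sqrt N$, with the $h_k$ conditionally independent $\mathcal N(H_N,J^{-1})$. A draw outside the parameter set has vanishing probability and is replaced by $\eta_0$.

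Introduce a reference law under which the observed data and the $h_k$ have this same distribution, but all imputations are drawn using $\eta_0$. Under that law, each completed data set is a complete random sample. Put

$$\Gamma_k=\sqrt N\,\mathbb P_N^k(S-S_O),\qquad M=\mathrm{Var}(S-S_O)=\mathrm{Var}(S)-J.$$

The observed-data model is differentiable in quadratic mean with score $S_O$ [11, Section 25.5]. Subtract its local asymptotic normality expansion from that of the complete-data model [11, Theorem 7.2]. The log likelihood ratio of the actual law to the reference law is then

$$\sum_k\big(h_k^T\Gamma_k-\tfrac12h_k^TMh_k\big)+o_P(1).\tag{12}$$

The expansions hold initially for fixed $h_k$. They extend to the random $h_k$ by Fubini's theorem and dominated convergence on compact sets. Indeed, under the reference law the $h_k$ are tight and have uniformly bounded conditional densities given all the data.

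It suffices to argue along subsequences on which the covariance matrices of $(u,S_O)$ and $(\psi_N-u,S-S_O)$ converge. Under the reference law, the Lindeberg theorem gives a joint Gaussian limit for the $K+1$ blocks

$$(\sqrt N\,\mathbb P_Nu,\ H_N,\ h_1,\dots,h_K),\qquad \big(\sqrt N\,\mathbb P_N^k(\psi_N-u),\ \Gamma_k\big),\quad k\le K.$$

The blocks are uncorrelated, so their limits are independent. The exponential of the limit of (12) consequently has mean one given the first block. Le Cam's first lemma proves (a).

Now apply Le Cam's third lemma [11, Theorem 6.6], keeping the same symbols for limiting quantities. The first block has the same limit under the actual law. Given that block, the limits of $\sqrt N\,\mathbb P_N^k(\psi_N-u)$ are independent normal variables with means $c^Th_k$ and variance $\|\psi_N-u\|^2$.

Write $c^Th_k=c^TH_N+c^T(h_k-H_N)$. The part common to all imputations is $\sqrt N\,\mathbb P_Nu+c^TH_N$, with limiting variance $s^2$. The remaining parts are independent of it and of one another in the limit. Each has variance $c^TJ^{-1}c+\|\psi_N-u\|^2\to b^2$. ∎

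### Proof of Proposition 2

By Lemma A(a), the complete-data expansion of $\hat\theta$ and the consistency of its covariance estimate hold in every completed training set. Lemma A(b) then gives $\bar\theta-\theta_0=O_P(n^{-1/2})=O_P(m^{-1/2})$. When the propensity score is known, this difference is zero.

Suppose first that the $k$th test set is a complete random sample. Taylor expansion and Chebyshev's inequality, conditional on the training set, give

$$\hat\Delta_k-\Delta=\mathbb P_m^k\psi-g^T(\bar\theta-\theta_0)+O_P(m^{-1}),$$

$$\sup|\hat\psi_k-\psi|+|\hat g_k-g|=O_P(m^{-1/2}).$$

These bounds do not depend on the rules, because the outcomes, weights and derivatives are uniformly bounded, and the denominator of $\hat V_{j,k}$ is $1+O_P(m^{-1/2})$. Moreover, $\mathbb P_m^k\psi^2/\|\psi\|^2\to1$ in probability, since its conditional variance is at most $\sup\psi^2/(m\|\psi\|^2)$.

All these statements transfer to the completed test sets by contiguity. Appending the independent training set does not change the likelihood ratio.

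Let $a_m=\sqrt m/\|\psi\|$. Since $m\|\psi\|^2\to\infty$, the first remainder is $o_P(a_m^{-1})$ and the second is $o_P(\|\psi\|)$. Let $(s_{\rm te},1,b_{\rm te})$ be the triple of $\psi/\|\psi\|$. It lies in a compact subset of $\mathcal T_q$.

Lemma A(b) holds for arbitrary deterministic sequences. A subsequence argument therefore shows that the conditional law of $(a_m\mathbb P_m^k\psi)_k$, given the training set, approaches that of $(s_{\rm te}\xi_0+b_{\rm te}\xi_k)_k$ in bounded Lipschitz distance, in probability. The latter vector has a normal average with variance $s_{\rm te}^2+b_{\rm te}^2/K$ and an independent sample variance $b_{\rm te}^2Q_1$.

*Known propensity score or merging rules.* If the propensity score is known, there are no other terms. If the rules merge, use

$$\psi=\{\omega_1(\theta_0)-\omega_2(\theta_0)\}(Y-V_1)-\Delta\,\omega_2(\theta_0),\qquad|\Delta|=O(\varepsilon).\tag{13}$$

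This gives $|g|=O(\varepsilon)=o_P(\|\psi\|)$, so all propensity terms vanish after scaling. In both cases, pass to a subsequence on which $(s_{\rm te},b_{\rm te})$ converges in distribution. The result follows with $\lambda=1$.

*Stabilizing rules.* Here $(s_{\rm te},b_{\rm te})$ converges in probability to a constant, and $g/\|\psi\|$ converges to a constant $g_*$. The normalized test-set terms are therefore asymptotically independent of the training set.

Apply Lemma A in the training set to $-\sqrt\gamma\,g_*^T\ell$, whose triple $(s_{\rm tr},w_{\rm tr},b_{\rm tr})$ lies in $\mathcal T_q$. The propensity terms add an independent normal variable with variance $s_{\rm tr}^2+b_{\rm tr}^2/K$ to $a_m(\bar\Delta-\Delta)$. They add $w_{\rm tr}^2$ to $a_m^2\hat w^2$ and $b_{\rm tr}^2Q_2$ to $a_m^2\hat b^2$.

Let $s,w,b$ be the Euclidean lengths of $\mathbf s=(s_{\rm te},s_{\rm tr})$, $\mathbf w=(1,w_{\rm tr})$ and $\mathbf b=(b_{\rm te},b_{\rm tr})$. Put $\lambda=b_{\rm te}^2/b^2$, with $\lambda=1$ if $b=0$. The stated limit holds, and the triple lies in $\mathcal T_q$ because

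$$|s-w|\le|\mathbf s-\mathbf w|\le\kappa b,\qquad b\le\kappa|\mathbf s+\mathbf w|\le\kappa(s+w).\qquad∎$$

### Proof of Proposition 3

Take a limit from Proposition 2, condition on $(s,w,b,\lambda)$, and let $x=b/w$. By (1), $s/w\le1+\kappa x$ and $x\le\kappa(2+\kappa x)$. Hence

$$x\le\frac{2\kappa}{1-\kappa^2}=\sqrt{p/q}.$$

With $\bar Q=\lambda Q_1+(1-\lambda)Q_2$, the limiting rejection probability is

$$E\left[2\Phi\left(-z\sqrt{\frac{1+(1+1/K)x^2\bar Q}{(s/w)^2+x^2/K}}\right)\right].$$

This is increasing in $s/w$. The function $y\mapsto\Phi(-z\sqrt y)$ is convex, so replacing $\bar Q$ by $Q$ cannot decrease the expectation. This proves the upper bound (3).

For every $x\in[0,\sqrt{p/q}]$, the triple $(1+\kappa x,1,x)$ lies in $\mathcal T_q$. Proposition 1 realizes it in a trial with $\Delta=0$, where $\lambda=1$. Choosing the maximizing $x$ proves attainment.

As $K\to\infty$, the expectation in (3) converges uniformly in $x$ to $2\Phi\{-z\sqrt{1+x^2}/(1+\kappa x)\}$. This is largest at $x=\kappa\le\sqrt{p/q}$, which gives (4). ∎

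### Proof of Proposition 4

(a) Again condition on $(s,w,b,\lambda)$ in a subsequential limit. Let $e=(1,0)$, $f=(\kappa,K^{-1/2})$ and $\tau=|we+bf|$. By (1), $\tau^2\ge s^2+b^2/K$.

The limiting half-width is $|zwe+t\sqrt{\bar Q}\,bf|$. Projecting onto the direction of $we+bf$ bounds it below by

$$\tau\big\{\nu z+(1-\nu)t\sqrt{\bar Q}\big\},\qquad \nu=\frac{w(w+\kappa b)}{\tau^2}\in[0,1].$$

The function $F=2\Phi-1$ is increasing and concave on $[0,\infty)$, and so is $y\mapsto F(t\sqrt y)$. The limiting coverage is therefore at least

$$\nu F(z)+(1-\nu)\big\{\lambda EF(t\sqrt{Q_1})+(1-\lambda)EF(t\sqrt{Q_2})\big\}=1-\alpha,$$

by the definitions of $z$ and $t$.

(b) By Proposition 1, some trial has a triple proportional to $(w+\kappa b,w,b)$. In that trial, the iterated limit of the coverage is $F\{h(w,b)/(w+\kappa b)\}$. This is at least $1-\alpha$ only if $h(w,b)\ge z(w+\kappa b)$. ∎

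### Proof of Proposition 5

Let $D=\{\hat d_1(X)\ne\hat d_2(X)\}$. Since $c=E[\psi(S-S_O)]$, equation (13) and Cauchy–Schwarz give

$$|c|=O\big(\sqrt\varepsilon\,\|1_D(S-S_O)\|+\varepsilon\big).$$

The function $S-S_O$ is fixed and square-integrable, and $D$ has probability $\varepsilon\to0$. Thus $|c|=o_P(\sqrt\varepsilon)=o_P(\|\psi\|)$, and so $\|\varphi-u\|=o_P(\|\psi\|)$.

The identity $\|u\|^2+\|\psi-u\|^2=\|\psi\|^2$ now gives $s_{\rm te}^2+b_{\rm te}^2\to1$. The propensity terms vanish, as shown in the proof of Proposition 2. Hence $s^2=w^2-b^2$ in every limit.

The limiting numerator of $t_K$ has conditional variance $w^2-(1-1/K)b^2\le w^2$, while its denominator is at least $w$. The limit of $|t_K|$ is therefore at most $|\xi|$. ∎
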